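# A SHORT PROOF OF THE SUB-GAUSSIANITY OF THE r-CORRELOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giuliano, Ordóñez Cabrera, and Volodin proved that the centered $r$-correlogram of a standard stationary Gaussian process has sub-Gaussian standard at most $2$ at every lag. We prove this in a few lines, with $\sqrt2$ in place of $2$, from Jensen's inequality and the evenness of the hyperbolic cosine. A separate short argument lowers the bound to $1$, the smallest constant valid for all such processes.

**Key words.** relay correlation function, $r$-correlogram, sub-Gaussian standard, Jensen's inequality, stationary Gaussian process

**1. Introduction.** The relay method estimates the correlation of a stationary Gaussian process from products in which one factor is replaced by its sign. This note is about the deviations of the resulting estimator from its mean.

Throughout, $Z=\{Z(s),\,s\geqslant0\}$ is a real stationary Gaussian process that is *standard*, that is, $\mathbf EZ(s)=0$ and $\operatorname{Var}Z(s)=1$. Its autocorrelation function is $\rho(h)=\mathbf EZ(0)Z(h)$. We fix a horizon $T>0$ and a lag $h\geqslant0$, and put

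$$\xi(s)=Z(s)\operatorname{sign}Z(s+h),\qquad s\geqslant0.$$

DEFINITION 1.1. *The* relay correlation function, *the* $r$-correlogram, *and the* centered $r$-correlogram *of $Z$ are, respectively,*

$$\rho^r(h)=\mathbf E\xi(0),\qquad \widehat R^r(h)=\frac1T\int_0^T\xi(s)\,ds,\qquad \widehat U^r(h)=\widehat R^r(h)-\rho^r(h).$$

As in [1], the integral is a mean square Riemann integral, and its existence is part of the definition. By stationarity, $\mathbf E\widehat R^r(h)=\rho^r(h)$.

The *sub-Gaussian standard* of a random variable (r.v.) $V$ is

$$\tau(V)=\inf\{a>0\colon \mathbf Ee^{tV}\leqslant e^{a^2t^2/2}\text{ for all real }t\},$$

and $V$ is *sub-Gaussian* when $\tau(V)<\infty$. The notion goes back to Kahane [2], and its theory is developed in [3].

As reported in [1], the sub-Gaussianity of $\widehat U^r(h)$ was first established by Castellucci [4], with the bound $\sqrt[4]{3.1}\,(3+\rho^2(h)/\pi)$ for the standard. Giuliano, Ordóñez Cabrera, and Volodin improved this as follows.

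THEOREM 1.1 (see [1, Theorem 2.1]). *For every $h\geqslant0$, the r.v. $\widehat U^r(h)$ is sub-Gaussian, and $\tau(\widehat U^r(h))\leqslant2$.*

Their proof splits the sign into two indicators and computes the Laplace transform of each part. It then establishes an inequality in two variables by locating the critical points of a succession of auxiliary functions. We know of no simpler proof in the literature.

Our proof avoids all three steps. An even function does not see the sign, so a bound for $\mathbf E\cosh(t\widehat R^r(h))$ is immediate. This bound in turn controls the Laplace transform of the centered variable. The joint law of $Z(s)$ and $Z(s+h)$ is never computed.

The whole proof of Theorem 1.1, with the constant $\sqrt2$, consists of Proposition 2.1 and Theorem 2.1 below. Sections 3 and 4 are a supplement that gives the optimal constant $1$.

The tools are classical. The passage through Riemann sums follows the idea of [1, Proposition 2.1]. The first inequality in (2.2) is the usual symmetrization by an independent copy (see, for example, [5]). Sources for the supplement are given where they are relevant.

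**2. Main result.** We begin with Jensen's inequality for the time average.

PROPOSITION 2.1. *If $f\colon\mathbf R\to[0,\infty)$ is convex, then $\mathbf Ef(\widehat R^r(h))\leqslant\mathbf Ef(\xi(0))$.*

*Proof.* Let $S_n=n^{-1}\sum_{k=1}^n\xi(kT/n)$. Convexity and stationarity give $\mathbf Ef(S_n)\leqslant\mathbf Ef(\xi(0))$. The sums $S_n$ converge to $\widehat R^r(h)$ in mean square, hence almost surely along a subsequence. Since $f$ is continuous and nonnegative, Fatou's lemma completes the proof. $\square$

THEOREM 2.1. *Let $Z$ be a standard stationary Gaussian process. For all $T>0$ and $h\geqslant0$, its centered $r$-correlogram is sub-Gaussian, and*

$$\tau(\widehat U^r(h))\leqslant\sqrt2.$$

*Proof.* Write $R=\widehat R^r(h)$ and fix a real $t$. Since $|\xi(0)|\leqslant|Z(0)|$, Proposition 2.1 with $f(x)=\cosh(tx)$ gives

$$\mathbf E\cosh(tR)\leqslant\mathbf E\cosh(tZ(0))=e^{t^2/2}.\tag{2.1}$$

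By Jensen's inequality, $e^{-t\mathbf ER}\leqslant\mathbf Ee^{-tR}$. Using this, then $ab\leqslant((a+b)/2)^2$, and then (2.1), we obtain

$$\mathbf Ee^{t(R-\mathbf ER)}\leqslant\mathbf Ee^{tR}\,\mathbf Ee^{-tR}\leqslant\bigl(\mathbf E\cosh(tR)\bigr)^2\leqslant e^{t^2}.\tag{2.2}$$

This is the assertion. $\square$

The proof of Theorem 1.1 is now complete. If the joint law of $Z(0)$ and $Z(h)$ is also taken into account, the constant can be made optimal.

THEOREM 2.2. *Under the assumptions of Theorem 2.1,*

$$\tau(\widehat U^r(h))\leqslant1.$$

*Equality holds, for all $T$ and $h$, for the process $Z(s)\equiv Z(0)$.*

This theorem is proved in section 4. It yields the following deviation bound.

COROLLARY 2.1. *Under the same assumptions, for every $x>0$,*

$$\mathbf P\bigl(|\widehat R^r(h)-\rho^r(h)|\geqslant x\bigr)\leqslant2e^{-x^2/2}.$$

*Proof.* By Markov's inequality and Theorem 2.2,

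$$\mathbf P(\pm\widehat U^r(h)\geqslant x)\leqslant e^{-x^2}\,\mathbf Ee^{\pm x\widehat U^r(h)}\leqslant e^{-x^2/2}.\qquad\square$$

*Remark* 2.1. The bound printed in [1, Corollary 2.1] is $2e^{-\pi^2x^2/8}$, whereas Theorem 1.1 yields $2e^{-x^2/8}$. The printed bound cannot hold in general. For $Z(s)\equiv Z(0)$ we have $\widehat U^r(h)=|Z(0)|-\sqrt{2/\pi}$, and the logarithm of its tail probability is asymptotic to $-x^2/2$ as $x\to\infty$. So the coefficient $1/2$ in Corollary 2.1 cannot be increased.

**3. Technicalities.** Let $(X,Y)$ be a Gaussian vector with standard normal components and correlation $\rho\in[-1,1]$, and let $\xi=X\operatorname{sign}Y$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

Two known facts are needed, and we prove both. The first is the Laplace transform of Azzalini's skew-normal law [6]. Its second equality also occurs in the proof of [1, Proposition 3.2].

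PROPOSITION 3.1. *For every real $t$,*

$$\mathbf Ee^{t\xi}=2\,\mathbf E[e^{tX}\mathbf 1_{\{Y>0\}}]=2e^{t^2/2}\Phi(\rho t).\tag{3.1}$$

*Proof.* The first equality holds because $(X,Y)$ and $(-X,-Y)$ have the same law and $\mathbf P(Y=0)=0$. For the second, let $\mathbf Q$ be the probability measure with density $e^{tX-t^2/2}$ with respect to $\mathbf P$. Then $\mathbf E_{\mathbf Q}e^{uY}=e^{\rho tu+u^2/2}$ for all $u$. Thus $Y\sim\mathbf N(\rho t,1)$ under $\mathbf Q$, and $\mathbf Q(Y>0)=\Phi(\rho t)$. $\square$

LEMMA 3.1. *The function $\ln\Phi$ is concave.*

*Proof.* The reciprocal of its derivative is

$$\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty\frac{\varphi(x-u)}{\varphi(x)}\,du=\int_0^\infty e^{xu-u^2/2}\,du,$$

which is positive and increasing in $x$. $\square$

**4. Proof of the optimal bound.** We keep the notation of section 3.

PROPOSITION 4.1. *For every $\rho\in[-1,1]$, we have $\tau(\xi-\mathbf E\xi)=1$.*

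*Proof.* By (3.1) and Lemma 3.1, the function

$$g(t)=\ln\mathbf Ee^{t\xi}-\frac{t^2}2=\ln\bigl(2\Phi(\rho t)\bigr)$$

is concave. Since $g(0)=0$ and $g'(0)=\mathbf E\xi$, comparison with the tangent at zero gives $g(t)\leqslant t\,\mathbf E\xi$. Equivalently,

$$\mathbf Ee^{t(\xi-\mathbf E\xi)}\leqslant e^{t^2/2}\quad\text{for all real }t.\tag{4.1}$$

Conversely, if $\rho t\geqslant0$, then $g(t)\geqslant0$, so $\ln\mathbf Ee^{t(\xi-\mathbf E\xi)}\geqslant t^2/2-t\,\mathbf E\xi$. Dividing by $t^2/2$ and letting $|t|\to\infty$ with $\rho t\geqslant0$, we get $\tau(\xi-\mathbf E\xi)\geqslant1$. $\square$

The argument for the lower bound is adapted from [1], where it is credited to the referee. For $\rho=1$, the r.v. $\xi$ is half-normal, and Proposition 4.1 is a case of [7, Theorem 2.2]. The general case can also be derived from that result and Henze's representation [8] of a skew-normal r.v. as a sum of independent half-normal and normal terms. The proof above uses neither.

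*Proof of Theorem* 2.2. Take $X=Z(0)$ and $Y=Z(h)$, so that $\xi=\xi(0)$. Proposition 2.1 with $f(x)=e^{t(x-\mathbf E\xi)}$, followed by (4.1), gives

$$\mathbf Ee^{t\widehat U^r(h)}\leqslant\mathbf Ee^{t(\xi-\mathbf E\xi)}\leqslant e^{t^2/2}.$$

If $Z(s)\equiv Z(0)$, then $\widehat U^r(h)=\xi-\mathbf E\xi$, whose standard equals $1$ by Proposition 4.1. $\square$

*Remark* 4.1. The principal step of [1] is its Proposition 4.1, which states that $\tau(U)=1$ for $U=X\mathbf 1_{\{Y>0\}}-\mathbf E[X\mathbf 1_{\{Y>0\}}]$. This also follows at once. Almost surely $U=(X+\xi-\mathbf E\xi)/2$, so convexity and (4.1) give

$$\mathbf Ee^{tU}\leqslant\tfrac12\mathbf Ee^{tX}+\tfrac12\mathbf Ee^{t(\xi-\mathbf E\xi)}\leqslant e^{t^2/2}.$$

For $\rho t\geqslant0$, restricting the expectation to $\{Y>0\}$ and using (3.1) gives $\mathbf Ee^{tU}\geqslant\frac12e^{t^2/2-t\mathbf E\xi/2}$. Hence $\tau(U)\geqslant1$ as before.
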